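# Equivalent intermediate variables need not be redundant: minimax rates for direct and indirect effects in sparse tables with a bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two intermediate variables in series can give the same natural direct and indirect effects, which suggests that one of them may be discarded. We study the cost of discarding it when data are sparse. The setting is a randomized binary treatment with $n$ subjects per group, a binary response, bounded overlap, and two such variables with $d_1,d_2\ge n^{1+\varepsilon}$ levels. The transition matrix between them has rank at most a fixed, known $k\ge2$. First, we show that no estimator is uniformly consistent if the variables are recorded on different subjects. Next, we show that if they are recorded on the same subjects, the minimax root mean squared error has exact order
$$\min\Bigl\{1,\ \bigl\{(d_1d_2)^{k-1}/n^{2k-3/2}\bigr\}^{1/(2k-1)}\Bigr\}.$$
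For $k=2$ and $d_1=d_2=d$, recording both variables therefore lowers the required sample size from $d^{1-o(1)}$ to order $d^{4/5}$. Without a rank restriction, the exponent does not improve.

## 1. Introduction

An investigator who wishes to split a total effect into a natural direct effect (NDE) and a natural indirect effect (NIE) (Pearl [15], Robins and Greenland [17]) often has several intermediate variables to choose from. Building on confounding equivalence (Pearl and Paz [16]), Kuroki [11] gave conditions under which different choices yield the same effects. His main example is a production line $X\to W\to S\to Y$ with an additional arrow $X\to Y$, in which $W$, $S$ and $\{W,S\}$ are equivalent. He concluded that one of the two variables suffices. He also proved that adding $W$ to $S$ cannot reduce the asymptotic variance of the plug-in estimators.

Related variance comparisons have since been developed for total effects (Henckel *et al.* [7], Rotnitzky and Smucler [18]) and for effects on the treated (Okubo [14]). These comparisons hold the distribution fixed as the sample grows. Data sparseness, one of Kuroki's reasons for selecting variables, calls for a different analysis.

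For one covariate with $d$ levels, Zeng *et al.* [23] proved that uniformly consistent estimation of an adjusted mean requires $d=o(n\log n)$. Tan and Syrgkanis [19] reported a matching upper bound for the average treatment effect. Faster rates are available under effect homogeneity [23], or when a smaller adjustment set can be found (Choo *et al.* [6]). None of these results says whether two equivalent variables, each too sparse to use, can become usable together.

We show that they can, and we prove a lower bound that fixes the size of the gain. We assume that the transition matrix from $W$ to $S$ has rank at most $k$. This holds when some unrecorded stage between them has $k$ levels; see Bing *et al.* [3] for related bottleneck assumptions. Apart from overlap, we do not restrict the cell probabilities, the response probabilities or the nonzero singular values.

If both variables have $d\to\infty$ levels and $k$ is fixed and known, uniformly consistent estimation is possible exactly when
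$$n\big/d^{(4k-4)/(4k-3)}\to\infty .$$
The gain is lost if the variables are recorded on different subjects, or if the rank is unrestricted. It does not come from recovering the unrecorded stage. Indeed, even testing whether a $d\times d$ probability table has rank one or two takes order $d$ observations (Huang *et al.* [8]).

Several ideas in the proofs come from elsewhere. Kuroki and Pearl [12] used two proxies of an unobserved variable for identification. Our estimator is related to the moment estimators of Kong and Valiant [10] and to the denoised method of moments of Wu and Yang [22]. The lower bounds use moment matching (Jiao *et al.* [9], Wu and Yang [21], Zeng *et al.* [23]) and the masking of rare levels by frequent ones (Batu *et al.* [2], Chan *et al.* [5], Valiant [20]). They also use the conditioned Poisson representation of component counts (Arratia *et al.* [1]).

Section 2 describes the model. Section 3 states the lower bounds. Section 4 constructs an estimator with the optimal rate and applies the results to variable selection. Section 5 discusses their scope. The longer proofs are in the Appendix.

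## 2. Preliminaries

### 2.1. Direct and indirect effects

Let $X,Y\in\{0,1\}$, $W\in\{1,\dots,d_1\}$ and $S\in\{1,\dots,d_2\}$. Fix $\kappa>1$, and let $\mathcal P$ be the class of distributions satisfying
$$
\operatorname{pr}(w,s,y|x)=\operatorname{pr}(w|x)\operatorname{pr}(s|w)\operatorname{pr}(y|x,s),\qquad
\operatorname{pr}(w|X=0)\le\kappa\operatorname{pr}(w|X=1).\tag{1}
$$
The factorization is that of Figure 2 in [11]. The inequality is the overlap condition, which $S$ inherits from $W$. The two variables are equivalent in the sense that
$$
\theta=\sum_w\operatorname{pr}(Y=1|X=1,w)\operatorname{pr}(w|X=0)
=\sum_s\operatorname{pr}(Y=1|X=1,s)\operatorname{pr}(s|X=0).
$$
In the absence of confounding, the effects are
$$
\mathrm{NDE}=\theta-E(Y|X=0),\qquad \mathrm{NIE}=E(Y|X=1)-\theta.\tag{2}
$$
We take (2) as their definition.

### 2.2. Designs and risk

In the *joint design*, $(W,S,Y)$ is recorded for $n$ independent subjects in each treatment group. The *separate design* consists of two independent studies of this size, one recording $(W,Y)$ and the other $(S,Y)$. It covers the use of either variable alone, and any rule for selecting or combining the results of the two studies.

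For a class $\mathcal Q\subset\mathcal P$, let $R^{\rm joint}(\mathcal Q)$ and $R^{\rm sep}(\mathcal Q)$ be the minimax root mean squared errors for the NIE. Randomized estimators are allowed. The sum of the two effects can be estimated with error at most $n^{-1/2}$, which is negligible relative to the bounds in Theorems 1–3. Hence all our theorems also hold for the NDE. It is convenient to work with $\psi=-\mathrm{NIE}$.

Positive constants $c$, $C$ and $n_0$ may depend on $k$, $\kappa$ and $\varepsilon$, but never on $n$, $d_1$ or $d_2$.

## 3. Lower bounds for equivalent variables

### 3.1. Motivation and definition

Suppose that $W$ and $S$ are detailed records from two stations of a production line. Between the stations, each item is sent to one of $k$ machines, and $S$ depends on $W$ only through the machine used. The machine would be an excellent intermediate variable, but it was not recorded.

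**Definition 1 (Bottleneck).** The class $\mathcal P_k$ consists of the members of $\mathcal P$ for which the matrix $\{\operatorname{pr}(s|w)\}$ has rank at most $k$. The subclass $\mathcal H_k$ consists of those for which
$$\operatorname{pr}(s|w)=\sum_{j=1}^k\operatorname{pr}(H=j|w)\operatorname{pr}(s|H=j)$$
for some unobserved variable $H$.

We prove the lower bounds on $\mathcal H_k$ and the upper bound on the larger class $\mathcal P_k$. Throughout, $m=k-1$ and
$$
\Phi_k=\min\left\{1,\left(\frac{(d_1d_2)^m}{n^{2m+1/2}}\right)^{1/(2m+1)}\right\}.
$$

### 3.2. Bounds for the two designs

**Theorem 1.** *Fix $\kappa>1$ and $\varepsilon>0$. If $n\ge n_0$ and $d_1,d_2\ge n^{1+\varepsilon}$, then*
$$R^{\rm sep}(\mathcal H_2)\ge c.\tag{3}$$

**Theorem 2.** *Fix $k\ge2$, $\kappa>1$ and $\varepsilon>0$. If $n\ge n_0$ and $d_1,d_2\ge n^{1+\varepsilon}$, then*
$$R^{\rm joint}(\mathcal H_k)\ge c\,\Phi_k.\tag{4}$$

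Both proofs are in the Appendix. To see where the exponent comes from, draw each subject as an edge joining its level of $W$ to its level of $S$. We construct two priors whose effects have opposite signs and size of order $\gamma$. The sign first shows in paths of $2m+1$ edges, whose expected counts change by order
$$n\gamma^{2m+1}\{n^2/(d_1d_2)\}^m.$$
Uninformative levels with probability of order $1/n$ produce order $n$ paths of the same shape, with fluctuations of order $\sqrt n$. Equating the change with the fluctuations gives $\Phi_k$.

## 4. Variable selection for sparse data

### 4.1. Motivation

Delete the levels of probability zero. Let $P_{ws}=\operatorname{pr}(w,s|X=1)$, with margins $p$ and $q$, and put
$$D=P-pq^\top,\qquad r_w=\operatorname{pr}(w|X=0)/p_w,\qquad \mu_s=E(Y|X=1,s).$$
By (1), $\psi=r^\top D\mu$. The columns of $D$ lie in the column space of $P$ and sum to zero, whereas $p$ lies in that space and sums to one. Hence $\operatorname{rank}D\le m$ on $\mathcal P_k$.

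For a matrix $A$ of rank one,
$$(u^\top Av)(u^\top AA^\top Av)=\|A^\top u\|^2\|Av\|^2.$$
We will reweight $(D,r,\mu)$ to a triple $(A,u,v)$ with $u^\top Av=\psi$. The other three factors in this identity can then be estimated at rate $n^{-1/2}$, however sparse the table is. The remaining task is to find a stable substitute for the identity at every rank.

### 4.2. Estimators

Given independent and identically distributed pairs $(Z_i,F_i)$, $i\le t$, the *stratified mean* $\bar F(z)$ is the average of the $F_i$ with $Z_i=z$. It is zero if there are none.

**Lemma 1.** *Let $\pi_z=\operatorname{pr}(Z=z)$ and $\omega_z=\{1-(1-\pi_z)^t\}/\pi_z$. Then $E\bar F(z)=\omega_zE(F1_{\{Z=z\}})$. If $|F|\le1$ and $|\nu_z|\le\pi_z$ for all $z$, then $\operatorname{var}\{\sum_z\nu_z\bar F(z)\}\le8/t$.*

*Proof.* The mean follows by conditioning on the $Z_i$. Deleting observation $i$ changes the weighted sum by at most $2\pi_{Z_i}/(1+N)$, where $N$ is binomial $(t-1,\pi_{Z_i})$ given $Z_i$. Moreover,
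$$E\{(1+N)^{-2}|Z_i\}\le2E[\{(N+1)(N+2)\}^{-1}|Z_i]\le2/(t\pi_{Z_i})^2.$$
The Efron–Stein inequality [4] bounds the variance by the sum of the $t$ mean squared changes. ∎

Form independent *units* as follows. Toss a fair coin $X$, take an unused subject $(W,S,Y)$ from group $X$, and take another unused subject $(\tilde W,\tilde S,\tilde Y)$ from group 1. The joint design supplies $J=4m+1$ blocks of $t=\lfloor n/(2J)\rfloor$ units each.

Index vectors by the levels of $W$ followed by those of $S$. Let $\pi$ list the marginal probabilities of $W$ and $S$ in a unit, and let $\Omega=\operatorname{diag}(\omega)$ with $\omega$ as in Lemma 1. Define $(A,u,v)$ by
$$
\mathbf D=\begin{pmatrix}0&D\\D^\top&0\end{pmatrix},\qquad
\mathbf A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}=\Omega^{1/2}\mathbf D\Omega^{1/2},
$$
$$
z_1=\binom u0=\Omega^{-1/2}\binom r0,\qquad z_2=\binom0v=\Omega^{-1/2}\binom0\mu.
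$$
Then $\psi=u^\top Av$.

We have $\sum_j|\mathbf D_{ij}|\le4\pi_i$ and $\pi_i\le1/\omega_i\le\pi_i+1/t$. Thus $Q=\Omega\mathbf D$ has absolute row sums at most 4. Since $Q$ is similar to the symmetric matrix $\mathbf A$,
$$
\operatorname{rank}A\le m,\qquad\|A\|\le4,\qquad\|u\|\le U,\qquad\|v\|\le V,\tag{5}
$$
where $U=\kappa(1+d_1/t)^{1/2}$ and $V=(1+d_2/t)^{1/2}$. For any triple $(A,u,v)$, we call
$$M_j(a,b)=z_a^\top\mathbf A^jz_b\qquad(a,b\in\{1,2\})$$
its *moments of order $j$*. The target $\psi$ is a moment of order one.

**Lemma 2.** *For $2\le j\le J$ there are estimators with $E\{\hat M_j(a,b)-M_j(a,b)\}^2\le C/n$.*

*Proof.* Put $\nu_a=\mathbf D\Omega^{1/2}z_a$ and $g_a=\Omega\nu_a$, so that $M_j(a,b)=\nu_a^\top Q^{j-2}g_b$. By (1), the possibly nonzero entries of $\nu_1$ and $\nu_2$ are
$$\nu_1(s)=E\{2(1-2X)1_{\{S=s\}}\},\qquad \nu_2(w)=E\{2X(Y-\tilde Y)1_{\{W=w\}}\}.$$
Let $\hat\nu_a$ be the corresponding block averages and $\hat g_a$ the corresponding stratified means.

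For a vector $f$, let $\hat Qf$ consist of the $W$-stratified mean of $2X\{f(S)-f(\tilde S)\}$ and the $S$-stratified mean of $2X\{f(W)-f(\tilde W)\}$. Lemma 1 gives $E\hat g_a=g_a$ and $E\hat Q=Q$. Also $\|\hat g_a\|_\infty\le2$ and $\|\hat Qf\|_\infty\le4\|f\|_\infty$. Using a different block for each factor, set
$$\hat M_j(a,b)=\hat\nu_a^\top\hat Q_1\cdots\hat Q_{j-2}\hat g_b.$$

Replace the factors by their expectations one at a time, from the left. This writes the error as a sum of $j$ terms. Conditionally on the other blocks, the first term is a centered average of $t$ bounded variables.

Each later term is conditionally a centered stratified mean of bounded variables, with weights $\nu_a^\top Q^l$ for some $l$. The bound on the row sums of the symmetric matrix $\mathbf D$ gives $|(\nu_a^\top Q^l)_i|\le2\cdot4^l\pi_i$ by induction. By Lemma 1, every term has second moment at most $C/t$. ∎

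The next lemma recovers the first moment from the higher ones. It needs no lower bound on singular values. Its proof is in the Appendix.

**Lemma 3.** *Let two triples satisfy (5) with $U,V\ge1$, and let their moments of orders $2,\dots,4m+1$ differ by at most $\Delta$. If $\gamma=\{(UV)^{2m}\Delta\}^{1/(2m+1)}\le1$, then*
$$|u^\top Av-u'^\top A'v'|\le C\gamma,\tag{6}$$
*where $C$ depends only on $m$.*

We now define the estimator. Among triples that satisfy (5) with $A$ of size $m\times m$, choose one that minimizes
$$\max_{2\le j\le J}\ \max_{a,b}|M_j(a,b)-\hat M_j(a,b)|.$$
This is a minimization over a compact set of fixed dimension. Let $\hat\psi$ be the resulting value of $u^\top Av$, truncated to $[-1,1]$.

**Theorem 3.** *Fix $k\ge2$ and $\kappa>1$. If $n\ge n_0$ and $d_1,d_2\ge n$, then $\{E(\hat\psi-\psi)^2\}^{1/2}\le C\Phi_k$ on $\mathcal P_k$. Consequently, if $d_1,d_2\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$,*
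$$c\,\Phi_k\le R^{\rm joint}(\mathcal H_k)\le R^{\rm joint}(\mathcal P_k)\le C\Phi_k.$$

*Proof.* Restrict the true triple to the singular subspaces of $A$ and pad it with zeros. This gives a candidate in the minimization with the same moments of all positive orders. The moments of the minimizer are therefore within $\hat\Delta=2\max|\hat M_j(a,b)-M_j(a,b)|$ of the true ones.

Lemma 3 and the truncation give
$$|\hat\psi-\psi|\le C\min[1,\{(UV)^{2m}\hat\Delta\}^{1/(2m+1)}].$$
Now use $E\hat\Delta^2\le C/n$, Jensen's inequality and $(UV)^2\le Cd_1d_2/n^2$. The lower bound is Theorem 2. ∎

### 4.3. Variable selection

We call an estimator *consistent on a class* if its largest mean squared error on that class tends to zero.

**Theorem 4.** *Fix $k\ge2$ and $\kappa>1$, and let $d_i=\lceil n^{\alpha_i}\rceil$ with $\alpha_1,\alpha_2>0$.*

*(I) If $\min(\alpha_1,\alpha_2)<1$, the variable with fewer levels suffices for consistency on $\mathcal P$.*

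*(II) If $\alpha_1,\alpha_2>1$, the separate design admits no consistent estimator on $\mathcal H_k$. The joint design admits one, on either $\mathcal H_k$ or $\mathcal P_k$, if and only if*
$$\alpha_1+\alpha_2<2+\frac1{2(k-1)}.$$

*(III) If $\alpha_1,\alpha_2>1$, the joint design admits no consistent estimator on $\mathcal P$.*

*Proof.* Part (I) is the known plug-in bound [23]. With empty strata set to zero, the plug-in estimator of $\theta$ based on $W$ has absolute bias at most $\kappa\sum_wp_w(1-p_w)^n\le\kappa d_1/n$. Its variance is $O(1/n)$ by Lemma 1, and the same argument applies to $S$.

Part (II) follows from Theorems 1–3. For (III), apply (II) with $k$ so large that the displayed inequality fails. ∎

When $d_1=d_2=d\to\infty$, the joint design admits a consistent estimator on $\mathcal P_k$ exactly when $n/d^{(4k-4)/(4k-3)}\to\infty$. Sufficiency follows from Theorem 3, after adding empty levels if $d<n$. Necessity follows from Theorem 2, since the minimax risk does not increase with $n$. For $k=2,3,4$, the exponents are $4/5$, $8/9$ and $12/13$.

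## 5. Discussion

### 5.1. Conclusion

When both variables have at least $n^{1+\varepsilon}$ levels and there is no bottleneck, recording both does not restore consistency. With a bottleneck of known fixed size it can, and Theorem 3 gives the best possible accuracy up to constants. This is compatible with Theorem 4 of Kuroki [11], which compares plug-in estimators for a fixed table. Our estimator instead uses chains of subjects who alternately share a level of $W$ and a level of $S$. Discarding either variable destroys these chains.

### 5.2. Future work

First, our lower bounds do not cover $\min(d_1,d_2)\le n^{1+o(1)}$, so the threshold for estimation at rate $n^{-1/2}$ under a bottleneck remains open. Second, the estimator uses $k$ and $\kappa$, and we have not studied adaptation to them. Finally, the constants have not been optimized, and we make no claim about performance in small samples.

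## Appendix

We use two standard identities for a Poisson process with finite intensity $\Gamma$ (Last and Penrose [13]). The expected sum of a function $F$ over ordered $j$-tuples of distinct points is $\int F\,d\Gamma^{\otimes j}$. Also, $E\exp(\sum F)=\exp\int(e^F-1)\,d\Gamma$, which yields Bernstein's inequality for such sums.

For two families of independent Poisson variables with means $\nu_i$ and $\nu_i'$, the total variation distance is at most
$$\min\Bigl[\sum_i|\nu_i-\nu_i'|,\ \Bigl\{\sum_i(\nu_i-\nu_i')^2/\nu_i\Bigr\}^{1/2}\Bigr].\tag{7}$$
The first bound follows by coupling. The second follows from the Hellinger affinity $\exp\{-\frac12\sum_i(\sqrt{\nu_i}-\sqrt{\nu_i'})^2\}$.

### Priors for equations (3) and (4)

Fix an integer $L\ge\max(2,2/\varepsilon)$ and put $h=1/(2^L-1)$. Fix $\sigma\in(0,1/2]$ with $(1+\sigma)/(1-\sigma)\le\kappa$. Let $0<\gamma\le1/(6m)$, and let $\tau>0$ be a small constant chosen later.

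**Levels.** A level of $W$ has a type $(\lambda,\xi,a)$, and a level of $S$ has a type $(\lambda,\eta,b)$. We describe both sides $i=1,2$ in the first notation.

The *rare* types are $(4l/d_i,\xi,a)$ with $1\le l\le L$, $\xi\in\{\pm1\}^m$ and $a=\pm1$. Define a measure $\Gamma_i^0$ and a signed measure $\Gamma_i^1$ by giving such a type the masses
$$
\Gamma_i^0=\frac{d_ih}{4l}\binom Ll2^{-m-1},\qquad
\Gamma_i^1=(-1)^{l-1}\,a\,\frac{\mathbf 1^\top\xi}{m}\,\Gamma_i^0.
$$
Then $|\Gamma_i^1|\le\Gamma_i^0$, the total mass of $\Gamma_i^0\pm\Gamma_i^1$ is at most $d_i/4$, and $\int\lambda\,d\Gamma_i^0=1$.

The sum $\sum_{l=1}^L(-1)^{l-1}\binom Ll l^j$ equals 1 for $j=0$ and vanishes for $1\le j<L$. Hence, for every function $F$,
$$
\begin{gathered}
\int\lambda^jF(\xi,a)\,d\Gamma_i^1=0\quad(2\le j\le L),\\
\int\lambda F(\xi)\,d\Gamma_i^1=\int\lambda F(a)\,d\Gamma_i^1=0,\qquad
\int\lambda a\xi\,d\Gamma_i^1=\frac hm\mathbf 1.
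\end{gathered}\tag{8}
$$

The measure $\Gamma^*$ puts mass $n/\tau$ on the *frequent* type $(\tau/n,0,0)$. Under the prior $\Pi_\pm$, the levels of $W$ and $S$ are independent Poisson processes with respective intensities
$$\Gamma^*+\Gamma_1^0+\Gamma_1^1,\qquad\Gamma^*+\Gamma_2^0\pm\Gamma_2^1.$$
When side $i$ has at most $d_i$ levels, they receive distinct uniformly random names in $\{1,\dots,d_i\}$.

**Distribution.** Define the $m\times m$ matrix $B$ by
$$\xi^\top B\eta=\sum_{j=1}^m\xi_j\eta_j-\sum_{j=1}^{m-1}\xi_j\eta_{j+1}.$$
Then $\mathbf 1^\top B\eta=\eta_1$ and $\xi^\top B\mathbf 1=\xi_m$. Put $\operatorname{pr}(w,s,y|x)=f_x(w,s,y)/Z_x$, where $Z_x$ is the normalizing sum and
$$
\begin{aligned}
f_0(w,s,y)&=\tfrac12\lambda_w\lambda_s(1+\gamma\xi_w^\top B\eta_s)(1+\sigma a_w),\\
f_1(w,s,y)&=\tfrac12\lambda_w\lambda_s(1+\gamma\xi_w^\top B\eta_s)\{1+\sigma(2y-1)b_s\}.
\end{aligned}
$$
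We have $1/6\le f_x/(\lambda_w\lambda_s)\le1$. The factorization in (1) holds, and $r_w=(1+\sigma a_w)Z_1/Z_0\le\kappa$.

For $1\le j\le m$, set
$$F_j=(1+\xi_j)/(2m),\qquad G_j=1+\gamma\{2m(B\eta)_j-\eta_1\},$$
and set $F_0=1-\sum_{j\ge1}F_j$ and $G_0=1-\gamma\eta_1$. These quantities are nonnegative, and $\sum_{j=0}^mF_jG_j=1+\gamma\xi^\top B\eta$. Normalizing the factors shows that the distribution has a hidden variable with $k$ levels, as in Definition 1.

**Separation.** Consider the sums $\sum\lambda$, $\sum\lambda a$, $\sum\lambda\xi$ and $\sum\lambda a\xi$ over the levels of $W$, and their analogues for $S$. We call their coordinates the *basic sums*. We have
$$\psi=\frac{\sigma^2Z_1}{2Z_0}\operatorname{cov}(a_W,b_S|X=1).$$
The quantities $Z_0$, $Z_1$ and $Z_1^2\operatorname{cov}(a_W,b_S|X=1)$ are polynomials in $\gamma$ and the basic sums. The last polynomial vanishes at $\gamma=0$. Thus $\psi/\gamma$ is continuous in the basic sums near their expectations, uniformly in $\gamma$.

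At the expectations, (8) gives $\psi/\gamma=\pm\sigma^2h^2/(8m^2)$. If the frequent type is omitted, the value is four times this. In either case there are $c_0\in(0,1]$ and $c_1>0$, independent of $\tau$ and $\gamma$, such that
$$\pm\psi\ge c_1\gamma\quad\text{on }\mathcal G.\tag{9}$$
Here $\mathcal G$ is the event that every basic sum is within $c_0$ of its expectation and that each side $i$ has at most $d_i$ levels. On $\mathcal G$, the distribution belongs to $\mathcal H_k$.

### Equation (3)

Take $m=1$ and $\gamma=1/6$, and omit the frequent type. Each basic sum has variance at most $4L/\min(d_1,d_2)$. With probability tending to one, $\mathcal G$ holds and all basic sums are within $\epsilon_n=n^{-1/2-\varepsilon/4}$ of their expectations.

On this event, the cell probabilities in each study are within a factor $1+O(\epsilon_n)$ of those proportional to $\lambda g_{xy}$, where
$$
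\begin{array}{lll}
\text{study of }W:& 2g_{0y}=1+\sigma a,&2g_{1y}=1\pm(2y-1)\sigma\gamma h\xi,\\
\text{study of }S:& 2g_{0y}=1+\sigma\gamma h\eta,&2g_{1y}=1+(2y-1)\sigma b.
\end{array}
$$
Replacing the true probabilities by these costs $O(\epsilon_n^2)$ in squared Hellinger distance per subject. The total variation cost is therefore $o(1)$.

After the replacement, the two studies depend on independent Poisson processes. Substitute $\pm\xi$ for $\xi$ in the first study. Each study then has intensity $\Gamma_i^0\pm\Gamma_i^1$, and its functions $g_{xy}$ do not depend on the sign.

Let each level generate four independent Poisson counts with means $2n\lambda g_{xy}$. With probability tending to one, each group has at least $n$ subjects. Subsampling and random naming then reproduce the study. It therefore suffices to compare, for each nonzero count vector, the number of levels that generate it. These numbers are independent Poisson variables.

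The probability that a level generates a given nonzero count vector is a power series in $\lambda$ with no constant term. Its linear term is zero or $2n\lambda g_{xy}$. By (8), all terms of degree at most $L$ integrate to zero against $\Gamma_i^1$.

Summed over count vectors, the absolute coefficients are bounded by those of $e^{16n\lambda}$. By (7), the total variation distance is at most
$$2\int\sum_{j>L}\frac{(16n\lambda)^j}{j!}\,d\Gamma_i^0\le Cn(n/d_i)^L=o(1).$$
Thus the two error probabilities of any test of the sign sum to at least $1-o(1)$. Together with (9), this proves (3). ∎

### Equation (4)

Retain the frequent type, and put $\delta_i=4Ln/(\tau d_i)$. For large $n$ we have $\delta_i\le1$, and every rare weight on side $i$ is at most $\delta_i\tau/n$.

A sample defines a bipartite multigraph. Its vertices are the observed levels, and its edges are the subjects, marked by $(x,y)$. Isomorphisms are required to preserve sides and marks. For such a graph $g$, define
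$$\phi_\pm(g)=\int\prod_{\text{edges}}f_x(w,s,y),$$
where the type of each vertex is integrated against the intensity of its side under $\Pi_\pm$. This quantity is multiplicative over connected components.

**Step 1: Trees.** We claim that every tree $T$ with $e\ge1$ edges satisfies
$$2^{-e}(\tau/n)^{e-1}\le\phi_\pm(T)\le2^{e+1}(\tau/n)^{e-1},\tag{10}$$
$$|\phi_+(T)-\phi_-(T)|\le C_m^e(\tau/n)^{e-1}\Delta_*,\qquad
\Delta_*=\gamma^{2m+1}(\delta_1\delta_2)^m+\delta_1^L+\delta_2^L.\tag{11}$$
Here $C_m$ depends only on $m$. We also claim that the difference is zero when $e=1$.

At a vertex of degree $j$, the integral of $\lambda^j$ is at most $2(\tau/n)^{j-1}$. Against $\Gamma_i^0$ or $|\Gamma_i^1|$, it is at most $(\delta_i\tau/n)^{j-1}$. The sum of $j-1$ over the vertices is $e-1$, which gives the upper bound in (10). The lower bound is the contribution in which every vertex is frequent.

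For (11), expand according to the set $\mathcal I$ of vertices integrated against $\Gamma_i^1$. All other vertices are integrated against $\Gamma^*+\Gamma_i^0$. Only sets containing an odd number of $S$-vertices contribute to the difference.

If $e=1$, the $S$-vertex lies in $\mathcal I$. By (8), its integral vanishes for $x=0$, and is a multiple of $\lambda_w\xi_{w,m}$ for $x=1$. The latter integrates to zero against each measure on the $W$ side.

Now let $e\ge2$. If $\mathcal I$ contains a vertex with degree between 2 and $L$, its contribution vanishes by (8). If it contains a vertex of larger degree, its absolute contribution is at most $2^{e+1}(\tau/n)^{e-1}\max_i\delta_i^L$.

It remains to treat sets $\mathcal I$ consisting of leaves. No two leaves are adjacent, so we may integrate them out separately. By (8), a $W$-leaf in $\mathcal I$ gives a multiple of $\gamma\lambda_s\eta_{s,1}$ at its neighbor. An $S$-leaf in $\mathcal I$ gives a multiple of $\gamma\lambda_w\xi_{w,m}$. The multipliers have absolute value at most one.

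On every other edge, expand $1+\gamma\xi^\top B\eta$ into its $2m$ monomials. In each resulting term, an edge carries either no coordinate of $\xi,\eta$, or a factor $\gamma$ and one of the $2m+1$ *links*
$$\eta_1,\quad\eta_1\xi_1,\quad\xi_1\eta_2,\quad\eta_2\xi_2,\quad\dots,\quad\eta_m\xi_m,\quad\xi_m.$$

The measure $\Gamma^*+\Gamma_i^0$ is invariant under changing the sign of any one coordinate. In a term with nonzero integral, every coordinate therefore occurs an even number of times at every vertex. Each coordinate belongs to exactly two consecutive links, so the numbers of uses of all links have the same parity. The last link is used once for each $S$-vertex in $\mathcal I$, which is an odd number of times. Hence every link is used, and the term contains the factor $\gamma^{2m+1}$.

Moreover, all $m$ coordinates occur on each side. A vertex at which $j\ge1$ distinct coordinates occur must be rare and must have degree at least $2j$. It supplies an additional factor of at most $\delta_i^{2j-1}\le\delta_i^j$. The term is thus bounded in absolute value by
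$$2^{e+1}(\tau/n)^{e-1}\gamma^{2m+1}(\delta_1\delta_2)^m.$$
There are at most $2^{e+1}(2m)^e$ terms, which proves (11).

**Step 2: Poisson forests.** For each isomorphism class $T$ of trees, take an independent Poisson number $K_T$ of copies, with mean
$$\nu_\pm(T)=n^{e(T)}\phi_\pm(T)/|\operatorname{Aut}T|.$$
Let $\mathbb F_\pm$ be the law of the resulting forest.

There are at most $16^e$ classes with $e$ edges, since there are at most $4^e$ plane trees rooted at a $W$-vertex and $4^e$ markings. By Step 1, for small $\tau$,
$$
\sum_T\frac{\{\nu_+(T)-\nu_-(T)\}^2}{\nu_-(T)}
\le n\Delta_*^2\sum_{e\ge2}(32C_m^2)^e\tau^{e-1}\le n\Delta_*^2.
$$
Equation (7) then gives
$$\operatorname{TV}(\mathbb F_+,\mathbb F_-)\le\sqrt n\,\Delta_*.\tag{12}$$

Let $N_x$ be the number of edges in group $x$. Single-edge trees contribute $nE(Z_x)=4n$ to both its mean and its variance. By (10), larger trees contribute at most $n\sum_{e\ge2}e^2\,16^e\,2^{e+1}\tau^{e-1}\le n$ to each, for small $\tau$. Thus, under either law, $N=(N_0,N_1)$ lies in $[n,6n]^2$ with probability tending to one.

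**Step 3: Return to sampling.** Fix integer group sizes $N\in[n,6n]^2$. Let $\Pi_\pm^N$ have density proportional to $Z_0^{N_0}Z_1^{N_1}$ with respect to $\Pi_\pm$. Draw a distribution from this prior, and then draw $N_x$ subjects from group $x$.

The prior density cancels the normalizers in the likelihood. By the first Poisson identity, the probability of a graph $g$ with numbered edges and unnamed vertices is proportional to $\phi_\pm(g)$. A forest with component counts $(K_T)$ has
$$N_0!\,N_1!\Big/\prod_TK_T!\,|\operatorname{Aut}T|^{K_T}$$
distinct numberings of its edges within groups. The probability of its isomorphism class is therefore proportional to $\prod_T\nu_\pm(T)^{K_T}/K_T!$. Consequently,
$$\text{the sample graph, given that it is a forest, has law }\mathbb F_\pm(\,\cdot\,|N).\tag{13}$$

We next show that $\mathcal G$ remains likely under the new prior. The summands of a basic sum are bounded by $\tau/n$, and its variance is at most $2\tau/n$. The number of levels on side $i$ is Poisson with mean at most $d_i/2$. Bernstein's inequality gives $\Pi_\pm(\mathcal G^c)\le Ce^{-cn/\tau}$, with constants independent of $\tau$.

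Write $\Lambda_i=\sum\lambda$ on side $i$. Then $\Lambda_1\Lambda_2/3\le Z_x\le2\Lambda_1\Lambda_2$, and $\Lambda_i\in[1,3]$ on $\mathcal G$. If $24\tau\le1$, the second Poisson identity gives $Ee^{24n\Lambda_i}\le e^{96n}$. It follows that
$$E(Z_0^{N_0}Z_1^{N_1})\ge e^{-Cn},\qquad E(Z_0^{2N_0}Z_1^{2N_1})\le e^{Cn},$$
with an absolute constant $C$. By the Cauchy–Schwarz inequality, $\Pi_\pm^N(\mathcal G^c)=o(1)$ uniformly in $N$, once $\tau$ is small enough.

On $\mathcal G$, a subject falls in cell $(w,s)$ with probability at most $6\lambda_w\lambda_s$. Also $\sum\lambda^2\le3\tau/n$ on each side. The expected number of cycles, including double edges, is at most
$$\sum_{j\ge1}(72n)^{2j}(3\tau/n)^{2j}\le1/4$$
for small $\tau$. Hence the sample graph is a forest with probability at least $1/2$ for large $n$.

**Step 4: The bound.** Fix $\tau$ small enough for the preceding steps, and take $\gamma=c_2\Phi_k$. Since $L\varepsilon\ge2$,
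$$\sqrt n\,\Delta_*\le c_2^{2m+1}(4L/\tau)^{2m}+o(1)\le1/2$$
for a small constant $c_2\le1/(6m)$ and large $n$.

Suppose that an estimator satisfies $\operatorname{pr}(|\hat\psi-\psi|\ge c_1\gamma)\le1/10$ throughout $\mathcal H_k$. Given a graph with $N\in[n,6n]^2$, number the edges at random within groups and give the vertices distinct random names. Apply the estimator to the first $n$ subjects of each group, and report its sign.

On $\mathcal G$, this randomization reproduces the law of the named sample. By (9) and Step 3, the test has error at most $1/10+o(1)$ under each $\Pi_\pm^N$. Conditionally on a forest, its error is at most $1/5+o(1)$.

By (13) and Step 2, the same bound holds under each of $\mathbb F_\pm$. However, (12) forces the two errors to sum to at least $1/2$. This contradiction proves (4). ∎

### Equation (6)

We may assume $\Delta>0$, since the case $\Delta=0$ follows by taking a limit. Put $\rho=\gamma/(UV)\le1$, so that $\Delta=\gamma\rho^{2m}\le\rho^{2m}$. Write $\psi=u^\top Av$, and use primes for the second triple.

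**Case 1: One matrix, say $A$, has fewer than $m$ singular values above $\rho$.**

Put $\bar z_j=z_1/U$ for odd $j$ and $\bar z_j=z_2/V$ for even $j$. These vectors have norm at most one, and the normalized moments still differ by at most $\Delta$.

Let $P_\rho$ project onto the eigenspaces of $\mathbf A$ whose eigenvalues exceed $\rho$ in absolute value. It is block diagonal, and each block has rank at most $m-1$. The $m$ vectors $(\mathbf A/\rho)^jP_\rho\bar z_{j+1}$, $0\le j<m$, all lie in the range of its first block. They therefore satisfy a relation
$$\sum_{j=0}^{m-1}c_j(\mathbf A/\rho)^jP_\rho\bar z_{j+1}=0,\qquad \max_j|c_j|=c_l=1$$
for some $l$.

Set $f=\sum_{j\ge l}c_j(\mathbf A/\rho)^{j-l}\bar z_{j+1}$. Inverting $\mathbf A$ on the range of $P_\rho$, we obtain
$$\mathbf AP_\rho f=-\rho\sum_{j<l}c_j(\mathbf A/\rho)^{j-l+1}P_\rho\bar z_{j+1}.$$
The powers here are nonpositive, so this vector has norm at most $l\rho$. The definition of $f$ also gives $\|\mathbf A(I-P_\rho)f\|\le(m-l)\rho$. Hence $\|\mathbf Af\|\le m\rho$.

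Define $f'$ from the second triple with the same coefficients. The squared norms of $\mathbf Af$ and $\mathbf A'f'$ involve only moments of orders $2,\dots,2m$. They differ by at most $m^2\rho^{-2(m-1)}\Delta\le m^2\rho^2$, so $\|\mathbf A'f'\|\le2m\rho$.

Finally,
$$\bar z_l^\top\mathbf Af=\frac\psi{UV}+\sum_{j>l}c_j\rho^{l-j}\,\bar z_l^\top\mathbf A^{j-l+1}\bar z_{j+1}.$$
Subtracting the corresponding identity for the second triple gives
$$|\psi-\psi'|\le UV\{3m\rho+m\rho^{-(m-1)}\Delta\}\le4m\gamma.$$

**Case 2: Both matrices have $m$ singular values above $\rho$.**

Restricting to the singular subspaces, we may take both matrices to be invertible and of size $m\times m$. We prove that
$$|\psi-\psi'|\le C\rho^{-2m}\max_{2\le j\le4m+1}\ \max_{a,b}|M_j(a,b)-M_j'(a,b)|\tag{14}$$
for arbitrary vectors, whenever all singular values lie in $(\rho,5)$. This implies (6).

Put $u_0=u$, $v_0=v$, $u_{j+1}=Av_j$ and $v_{j+1}=A^\top u_j$. Let
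$$G_1=\sum_{j=0}^{2m-1}u_ju_j^\top,\qquad G_2=\sum_{j=0}^{2m-1}v_jv_j^\top.$$
By the Vandermonde determinant, these matrices are invertible if the singular values are distinct and $u,v$ have no zero coordinate in the singular bases. Such triples are dense, and both sides of (14) are continuous. We may therefore assume invertibility for both triples.

Let $\alpha=(\alpha_0,\dots,\alpha_{2m})$ have least Euclidean norm subject to $\alpha_0=1$ and $\sum_j\alpha_ju_j=0$. Since $\sum_{j=1}^{2m}u_ju_j^\top=AG_2A^\top$,
$$
\|\alpha\|^2=1+u^\top(AG_2A^\top)^{-1}u
=\frac{\det(G_1+u_{2m}u_{2m}^\top)}{(\det A)^2\det G_2}.
$$
The Cayley–Hamilton theorem for $AA^\top$ expresses $u_{2m}$ as a combination of $u_0,u_2,\dots,u_{2m-2}$ with coefficients bounded in terms of $m$. Hence $u_{2m}^\top G_1^{-1}u_{2m}\le C$, and the numerator is at most $C\det G_1$.

Define $\beta$ in the same way from the $v_j$. Its bound has $G_1$ and $G_2$ interchanged, so the Gram determinants cancel in the product:
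$$\|\alpha\|\|\beta\|\le C(\det A)^{-2}\le C\rho^{-2m}.$$
The same bound holds for $\|\alpha'\|\|\beta'\|$. Thus at least one of $\|\alpha\|\|\beta'\|$ and $\|\alpha'\|\|\beta\|$ is at most $C\rho^{-2m}$. By symmetry, suppose it is the first.

The definitions of $\alpha$ and $\beta'$ give
$$\sum_{i,j}\alpha_i\beta_j'\,u_i^\top Av_j=0=\sum_{i,j}\alpha_i\beta_j'\,u_i'^\top A'v_j'.$$
The terms with $i=j=0$ are $\psi$ and $\psi'$. Every other term involves a moment of order $i+j+1$, which lies between 2 and $4m+1$. Subtracting, and using $\sum_{i,j}|\alpha_i\beta_j'|\le(2m+1)\|\alpha\|\|\beta'\|$, proves (14). ∎
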